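# The Cost of Hidden Exits in Learning Product Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online retailer ranks products in $M$ slots for each of $T$ customers. A customer buys the first satisfactory product within a random attention span. The span distribution is unknown, and so are the purchase probabilities, which are linear in $d$ features. The known regret bound, $\tilde O(dM\sqrt T)$, assumes that the retailer sees where every non-buyer leaves. We determine how the minimax regret depends on $M$ and $T$, up to logarithmic factors, with and without this information. If exits are observed, the regret is $\tilde O(d\sqrt T)$ for every span distribution, as with a single slot. If only purchases are observed, it is of order $\min\{\sqrt{MT},T^{2/3}\}$, up to a further factor polynomial in $d$. For $n$ products without features and $M=\Theta(n)$, hiding the exits raises the minimax regret over long horizons from $\tilde\Theta(\sqrt{nT})$ to $\tilde\Theta(n\sqrt T)$.

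## 1. Introduction

Many visits to an online store end without a sale. The customer may have looked at the products and disliked them, or she may have left before reaching them. The first explanation calls for different products, and the second for a different order. A retailer who learns from data has to tell them apart.

Chen, Li and Yang (2020) model this situation by adding prices and a random attention span to the cascade model. Their algorithm RankUCB learns feature-based purchase probabilities together with the span distribution. When the span has an increasing failure rate (IFR), its regret against a $1/e$ fraction of the optimal revenue is $\tilde O(dM\sqrt T)$. They remark that other offline targets can be treated in the same way. The algorithm must see the position at which each non-buyer leaves.

Two questions remain. Does a longer display really make learning harder? And what can be learned from sales records alone, without scroll tracking? We show that the answer to the first question depends on whether exits are recorded. We have three results.

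- **Observed exits.** An unknown attention span costs only logarithmic factors. The regret is $\tilde O(d\sqrt T)$ with no assumption on the span distribution (Theorem 1). The algorithm is efficient given any offline ranking algorithm, and it inherits that algorithm's approximation ratio.

- **Hidden exits.** This is our main result. Every policy has regret $\Omega(\min\{\sqrt{MT},T^{2/3}\})$, even if it knows the purchase probabilities (Theorem 2). A policy that knows neither these probabilities nor the span distribution achieves $\tilde O(d^4\min\{\sqrt{MT},T^{2/3}\})$ for all $M$ and $T$ (Theorem 3). So on long displays, exit data change the exponent of $T$.

- **Products without features.** Here the confounding of attention and attractiveness has a further cost. For $M=\Theta(n)$ and $T$ larger than a polynomial in $n$, the minimax regret is $\tilde\Theta(n\sqrt T)$ with hidden exits and $\tilde\Theta(\sqrt{nT})$ with observed exits (Theorem 4). The lower bound holds under IFR.

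Our policies for hidden exits establish statistical rates and are not computationally efficient. Section 6 lists the gaps that remain.

## 2. Literature Review

We first discuss ranking models with limited attention, and then online learning and the techniques that we borrow.

### 2.1. Product Ranking with Limited Attention

The cascade model was tested on search data by Craswell et al. (2008). Kempe and Mahdian (2008) add values and position-dependent multipliers and give a constant-factor approximation. Chen, Li and Yang (2020) obtain $1/e$ of a clairvoyant's revenue under IFR. Brubach et al. (2019) give a $1/2$-approximation for arbitrary span distributions, which can serve as the offline algorithm in Theorem 1.

The products in our Example 1 follow the instance that Chen, Li and Yang use to show that no ranking can guarantee more than half of the clairvoyant's revenue.

### 2.2. Online Learning

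Cascading bandits were introduced by Kveton et al. (2015). Vial et al. (2022) and Liu et al. (2023) use variance-aware confidence sets to remove the list length from the leading term of the regret. Their cascade models have no unknown span distribution. Yasuda et al. (2026) study a click model in which browsing depth is observed.

Unobserved attention has been studied in other models. Komiyama et al. (2017) and Lattimore et al. (2018) treat unknown position bias when the best list sorts products by attractiveness. With prices, the best list depends on the span distribution itself. Ferreira et al. (2022) maximize engagement, and Agarwal et al. (2024) let users pick their favorite item in a window. For a logit model with unknown multiplicative position effects, Chen et al. (2026) prove an upper bound $\tilde O(\sqrt{nMT})$ against a lower bound $\Omega(\sqrt{nT})$. Chaudhuri and Tewari (2017) obtain $T^{2/3}$ for adversarial relevance scores with top-$k$ feedback. None of these results covers our problem.

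Several tools are adapted from earlier work:

- The first lower bound follows the posted-price argument of Kleinberg and Leighton (2003).
- Weighting a regression by optimistic variances goes back to Lattimore et al. (2015); see also Zhou and Gu (2022).
- Our span estimator is a variant of that of Kaplan and Meier (1958).
- Lemma 3 uses pairwise tests in the style of Baraud et al. (2017).
- Lemma 4 is a variance-sensitive form of the eluder argument of Russo and Van Roy (2013), related to that of Wang et al. (2024).

The new ingredients for hidden exits are smoothing by random deletion, learning purchase probabilities only up to a common scale, and the confounded instances in Theorem 4.

## 3. The Model

There are $n$ products with known prices $r_j\in[0,1]$, and $M\le n$ slots. A ranking $\sigma$ is a list of at most $M$ distinct products.

Customer $t$ has an attention span $X_t$ with tail $G^*_k=\Pr(X_t\ge k)$, where $G_1^*=1$. The failure rate of a tail $G$ is $h_k=1-G_{k+1}/G_k$, with $h_k=1$ if $G_k=0$. IFR means that $h_k$ is nondecreasing.

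Product $j$ is satisfactory to customer $t$ with probability $\lambda_{t,j}=x_{t,j}^\top\theta^*\in[0,1]$. These events and the spans are all independent. The features $x_{t,j}\in\mathbb R^d$ form an arbitrary fixed sequence and are revealed when the customer arrives. We assume $\|x_{t,j}\|\le1$ and $\|\theta^*\|\le D$ for a known $D\ge1$. The model *without features* is the case $d=n$, $x_{t,j}=e_j$, $D=\sqrt n$.

The customer buys the first satisfactory product in the top $X_t$ positions, if there is one. The expected revenue is
$$R(\sigma;\lambda,G)=\sum_k r_{\sigma(k)}G_k\,p_k(\sigma,\lambda),\qquad p_k(\sigma,\lambda)=\lambda_{\sigma(k)}\prod_{i<k}(1-\lambda_{\sigma(i)}).$$
Let $\mathrm{OPT}(\lambda,G)=\max_\sigma R(\sigma;\lambda,G)$. The revenue of a fixed ranking need not increase with $\lambda$, but the optimal revenue does.

**Lemma 1.** *(i) If $\lambda\le u\le 1$ and $G\le U$ are tails, then $\mathrm{OPT}(\lambda,G)\le\mathrm{OPT}(u,U)$.*

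*(ii) Delete each product of a ranking with probability at most $\varepsilon$, independently of the customer, and close the gaps. At least a fraction $1-\varepsilon$ of the expected revenue remains.*

### 3.1. Feedback and Regret

The retailer knows neither $\theta^*$ nor $G^*$. With **hidden exits** he sees only which product is bought, if any. With **observed exits** he also sees how many products were viewed. His regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[\mathrm{OPT}(\lambda_t,G^*)-R(\sigma_t;\lambda_t,G^*)\big].$$

Throughout, $T\ge2$ and $L=\ln(3dDMT)$, and $\tilde O$ hides powers of $L$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between uses. All proofs are in the Appendix.

## 4. Learning with Observed Exits

We estimate the probability of leaving within whole intervals of positions. This avoids paying a separate confidence width for each slot.

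**Estimating $\theta^*$.** Each product viewed in the past gives a feature $x$, a purchase indicator $Z$, and the number $\tilde u$ assigned to it at the time by (1) below. Let
$$V=D^{-2}I+\sum xx^\top/\tilde u,\qquad \hat\theta=V^{-1}\sum xZ/\tilde u .$$
For the current customer, set
$$\tilde u_j=\max\Big\{\frac1{MT},\ x_{t,j}^\top\hat\theta+2\rho\|x_{t,j}\|_{V^{-1}}\Big\},\qquad u_j=\min\{1,\tilde u_j\}.\tag{1}$$
Here $\rho^2=CdL$, or $\rho^2=CL$ in the model without features.

**Estimating $G^*$.** A customer is *at risk* at position $k$ if she rejects the product there and the list continues. Let $N_k$ count such customers so far. It is nonincreasing in $k$.

Let $\nu_k$ be the largest power of two not exceeding $N_k$, or $0$ if $N_k=0$. The positions split into $O(L)$ intervals $I$ on which $\nu_k$ is constant. Let $\hat h_k$ be the fraction of the first $\nu_k$ customers at risk at $k$ who left there. For a subinterval $J$ of an interval with value $\nu\ge1$, put
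$$\hat H(J)=1-\prod_{k\in J}(1-\hat h_k),\qquad H^-(J)=\Big(\sqrt{\hat H(J)}-\sqrt{CL/\nu}\Big)_+^2 .$$
If $\nu=0$, put $H^-(J)=0$. The optimistic tail is
$$U_k=\prod_I\big(1-H^-(I\cap[1,k-1])\big).$$
It is nonincreasing, and $U_1=1$.

**Lemma 2.** *With probability at least $1-1/T$, in every period and for all $j$ and $k$,*
$$|x_{t,j}^\top(\hat\theta-\theta^*)|\le\rho\|x_{t,j}\|_{V^{-1}},\qquad 0\le U_k-G^*_k\le O(L)\Big(\sum_{i<k}\frac{G_i^*h_i^*}{N_i+1}\Big)^{1/2}.$$

**Algorithm 1.** In each period:

1. Compute $u$ and $U$.
2. Run an offline ranking algorithm on $(u,U)$.
3. Cut its ranking after the first position, if any, at which the sum of the $u_j$ reaches $\ln T$. Display the result.

**Theorem 1.** *Suppose that the offline algorithm is an $\alpha$-approximation in expectation for all tails. Then, for every $G^*$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\big[\alpha\,\mathrm{OPT}(\lambda_t,G^*)-R(\sigma_t;\lambda_t,G^*)\big]=\tilde O(d\sqrt T).$$
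*Without features the bound is $\tilde O(\sqrt{nT})$.*

Taking $\alpha=1$ bounds $\mathrm{Reg}(T)$. Both rates are then optimal up to logarithms, because $X_t\equiv1$ gives an ordinary bandit problem. There, $\Omega(d\sqrt T)$ is unavoidable for large catalogs and horizons (Dani et al. 2008). Without features, $\Omega(\sqrt{nT})$ is unavoidable for $T\ge n\ge2$ (Auer et al. 2002).

## 5. Learning with Hidden Exits

### 5.1. Lower Bounds

**Example 1.** There are $M$ *premium* products with price $1$ and purchase probability $p$. There is one *bargain* with price $1/2$ and purchase probability $1$. Placing the bargain at position $k$ earns
$$F(k)=\sum_{i<k}G_i\,p(1-p)^{i-1}+\tfrac12G_k(1-p)^{k-1}.$$
Hence
$$F(k+1)-F(k)=\tfrac12G_k(1-p)^k\Big(\frac p{1-p}-h_k\Big).\tag{2}$$

If the failure rate equals $p/(1-p)$, all positions are equally good. A small excess of attention at one position then makes it the best place for the bargain. Sales records reveal little about that excess unless the bargain is placed exactly there. ∎

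**Theorem 2.** *Let $M,T\ge C$. With hidden exits, every policy has regret $\Omega(\min\{\sqrt{MT},T^{2/3}\})$ on some instance. It also has regret $\Omega(\min\{\sqrt{MT},T^{3/5}\})$ on some IFR instance. Both statements hold even if $d=1$ and $\theta^*$ is known.*

### 5.2. Preliminaries

Two obstacles stand in the way of a matching upper bound.

First, $G^*$ may jump anywhere, so nearby positions cannot simply be pooled. We handle this by deleting products at random.

Second, sales depend on $\theta^*$ through polynomials of degree up to $M$, and we cannot expand them around an accurate estimate. When purchase probabilities are tiny, their scale can be traded against $G^*$ with almost no effect on sales. We therefore learn them only up to a scale factor and treat that factor as one more variable.

**Eliminating hypotheses.** Suppose that each period produces a nonnegative vector $Y_t$ whose coordinates sum to at most one. Let $\mu_t$ be its conditional mean. A *rule* announces a nonnegative prediction $f_t$ before $Y_t$ is drawn.

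A family of rules has *complexity* $\beta\ge L$ if there are $e^{O(\beta)}$ fixed representative rules with the following property. Each member stays within $\ell_1$-distance $1/T$ of its representative, in every period and after every history. Let
$$\chi_t(f,g)=\sum\frac{(f-g)^2}{f+g},$$
where the sum runs over all coordinates and all periods before $t$, and $0/0=0$.

**Lemma 3.** *For a family of complexity $\beta$, there is an elimination procedure, called a tournament, such that:*

*(i) any two rules surviving at time $t$ satisfy $\chi_t(f,g)=O(\beta)$, whatever the observations;*

*(ii) with probability at least $1-e^{-5L}$, for all $t$, every rule with $\chi_t(f,\mu)\le1$ survives at time $t$.*

**From past errors to current errors.** Let $\ell(v,f)=f^2/(v+|f|)$. This function increases in $|f|$ and decreases in $v$. It satisfies
$$\ell(v,f+e)\le4\ell(v,f)+4\ell(v,e),\qquad \ell(g,f-g)\le\frac{2(f-g)^2}{f+g}\quad(f,g\ge0).\tag{3}$$

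**Lemma 4.** *Let $v_j\in[0,2]$ and $g_{ij}\in[-1,1]$ for $1\le j\le i\le N$, and let $\beta,K,W\ge1$. Suppose that $\sum_{j<i}\ell(v_j,g_{ij})\le\beta$ for all $i$. Suppose also that some $N\times N$ matrix $(f_{ij})$ has rank at most $K$, entries in $[-W,W]$, and $|f_{ij}-g_{ij}|\le e_j$ for $j\le i$. Then*
$$\sum_i\ell(v_i,g_{ii})=O\Big(K\Big(\beta+\sum_j\ell(v_j,e_j)\Big)\ln^3(2NW)\Big).$$

**Smoothing by deletion.** Set
$$B=\min\{M,T^{1/3}\},\qquad \zeta=(B/T)^{1/8},\qquad s=\lceil CL\rceil .$$
Let $\varepsilon=0$ if $B=M$, and $\varepsilon=1/(2B)$ otherwise.

To *thin* a planned ranking, draw $v\in[1-\varepsilon,1]$ with density proportional to $(v-1+\varepsilon)^s(1-v)^s$. If $\varepsilon=0$, take $v=1$. Then keep each product independently with probability $v$, and close the gaps.

Suppose that planned position $k$ holds the customer's $l$-th satisfactory product. That product is bought if it is kept, the earlier satisfactory products are deleted, and its new position is within her span. This has probability
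$$g(l,k)=\mathbb E\big[(1-v)^{l-1}\,v\,G_{1+\mathrm{Bin}(k-l,v)}\big].\tag{4}$$

For each power of two $\kappa\le M$, cut the positions in $[\kappa,2\kappa)$ into consecutive *blocks* of length $\max\{1,\lceil\varepsilon\kappa/(256s^2)\rceil\}$. The last block may be shorter. There are $\tilde O(B)$ blocks in total.

**Lemma 5.** *For each block $J$, there is a linear space of functions on $\{(l,k):k\in J,\ 1\le l\le k\}$ of dimension at most $s^2$ with the following property. For every tail $G$, the space contains a function $\tilde g$ with $|g-\tilde g|\le2^{-s}$.*

### 5.3. The Algorithm

A *model* is a pair $(\theta,G)$ with $\|\theta\|\le D$. Let $A_m(G)=\frac1m\sum_{i\le m}G_i$, and $A_0=1$. The sequence $A_m$ is nonincreasing, and $A_m\ge1/m$ for $m\ge1$. Call a model *$\kappa$-relevant* if $A_\kappa(G)\ge1/B$.

**Disputed prefixes.** Consider the first $k$ products of a planned ranking, and let $\kappa$ be the largest power of two not exceeding $k$. Let $\Lambda^+$ be the supremum, over surviving $\kappa$-relevant models, of the sum of the purchase probabilities of these products.

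If $\Lambda^+\le\zeta^2$, the prefix has *probe length* $m=0$ and is undisputed.

Otherwise, its probe length $m$ is the largest power of two with $m\Lambda^+/k\le\zeta^2$, or $1$ if there is none. Then $m\le\kappa$ and $m\Lambda^+/k\ge\zeta^2/2$. For a subset $E$ of the prefix, define
$$F_E(\theta,G)=A_m(G)\,\frac mk\sum_{j\in E}x_{t,j}^\top\theta .\tag{5}$$
This approximates the probability of a sale in $E$ when $m$ random products of the prefix are shown in random order. It is linear in the vector $A_m(G)\theta$.

Let $F^+$ be the supremum of (5) over surviving $\kappa$-relevant models when $E$ is the whole prefix. Then
$$\zeta^2/(2B)\le F^+\le1.\tag{6}$$
The prefix is *disputed* if, for some $E$, two such models have values of $F_E$ that differ by more than $\zeta F^+$. Its *type* is $(\kappa,m,\phi)$, where $\phi$ is the power of $1/2$ with $F^+\in(\phi/2,\phi]$.

**Algorithm 2.** Keep one tournament for each type and one for each block. In period $t$:

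1. Discard every model with $x_{t,j}^\top\theta\notin[0,1]$ for some $j$.
2. Choose a surviving model $(\theta^t,G^t)$ and a planned ranking $\sigma$ that maximize the predicted revenue after thinning, within $1/T$. The choice is subject to $\sum_{j\in\sigma}x_{t,j}^\top\theta^t\le1+\ln T$ and $A_{|\sigma|}(G^t)\ge1/B$.
3. If some prefix of $\sigma$ is disputed, *probe* it: show $m$ of its products, chosen and ordered uniformly at random. The tournament of its type observes whether a product in the disputed set $E$ is sold. That tournament uses the predictions (5) and eliminates only $\kappa$-relevant models.
4. Otherwise, show the thinned ranking. The tournament of each block $J$ observes the revenue from products planned in $J$. It uses each model's exact prediction of the mean of this revenue, averaged over the thinning.

A tournament receives zero observations and predictions in periods when it is not used. For discarded models, probabilities are clipped to $[0,1]$, so that every rule is always defined.

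**Theorem 3.** *With hidden exits, for all $M$, $T$ and $G^*$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=\tilde O\big(d^4\min\{\sqrt{MT},\,T^{2/3}\}\big).$$

Theorems 2 and 3 match in $M$ and $T$. The cost of hidden exits grows as $\sqrt M$ until the display has $T^{1/3}$ slots, and at most logarithmically after that. Under IFR the two theorems match for $M\le T^{1/5}$.

### 5.4. Products without Features

Without features, learning the products already costs $\sqrt{nT}\ge\sqrt{MT}$. One might expect hidden exits to add nothing to this. The next result shows otherwise.

**Theorem 4.** *Consider hidden exits and $n\ge2$ products without features.*

*(i) Some policy has regret $\tilde O(n\sqrt T)$.*

*(ii) If $T\ge C(n+M^{18})$, every policy has regret $\Omega((\sqrt n+M)\sqrt T)$ on some IFR instance.*

In the instances for (ii), two products compete for each position. We raise both of their purchase probabilities and lower the attention at that position by the same factor. Sales at the position do not change, but the better choice between the two products does. It shows only in the sales further down, where the effects of the earlier choices are added together. We have not optimized the threshold on $T$.

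## 6. Conclusion

The cost of learning with limited attention depends on what the retailer records. With exit data, a long display is as easy to learn as a single slot, up to logarithms. With sales data alone, the minimax regret in fixed dimension is $\tilde\Theta(\min\{\sqrt{MT},T^{2/3}\})$.

Four questions about hidden exits are left open:

- the best dependence on $d$;
- the rate under IFR for $M>T^{1/5}$, where our lower bound stops at $T^{3/5}$;
- the rate without features when $n$ is much larger than $M$;
- whether the optimal rates can be reached efficiently given an offline ranking algorithm.

## Appendix

We use the following form of Freedman's inequality. Let $\xi_i$ be martingale differences with $|\xi_i|\le2$, and let $0<c\le1/2$. With probability at least $1-\delta$, for all $N$,
$$\sum_{i\le N}\xi_i\le c\sum_{i\le N}\mathbb E[\xi_i^2\mid\text{past}]+\frac{\ln(1/\delta)}c.\tag{7}$$
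It follows from $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's inequality.

## A. Proofs in Sections 3 and 4

**Proof of Lemma 1.** (i) Let $\sigma$ be optimal for $(\lambda,G)$, and keep product $j$ independently with probability $\lambda_j/u_j$. Under $u$, it is both kept and satisfactory with probability $\lambda_j$. So $\sigma(k)$ is the first such product with probability $p_k(\sigma,\lambda)$. Its new position is at most $k$, so it is then bought with probability at least $U_k\ge G_k$.

(ii) A product bought from the original ranking is still bought if it is kept. ∎

**Proof of Lemma 2.** *First inequality.* Index the viewed products by $i$. For $w\in\mathbb R^d$, let $a_i(w)$ be $w^\top x_i/\tilde u_i$ clipped to $[-1,1]$.

Apply (7) with $c=1/4$ at each point of an $(MT)^{-2}$-net of the ball $\|w\|\le\rho D$. The sums below are $O(M^2T^2)$-Lipschitz in $w$. Hence, with probability at least $1-1/(2T)$, at all times and for all $w$ in the ball,
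$$\sum_ia_i(w)(Z_i-\lambda_i)\le\tfrac14\sum_ia_i(w)^2\lambda_i+\rho^2/4.$$

Suppose that the inequality of the lemma held in all earlier periods. Since $V$ only grows, $\tilde u_i\ge\lambda_i+\rho\|x_i\|_{V^{-1}}$ for the current $V$. If $\|w\|_V\le\rho$, then $w$ lies in the ball and no clipping occurs. So $S=\sum_ix_i(Z_i-\lambda_i)/\tilde u_i$ satisfies
$$w^\top S\le\tfrac14\|w\|_V^2+\rho^2/4\le\rho^2/2.$$
Thus $\|S\|_{V^{-1}}\le\rho/2$, and $\|\hat\theta-\theta^*\|_V\le\rho/2+1\le\rho$. This completes the induction. Without features $V$ is diagonal, and we apply the one-dimensional argument to each coordinate.

*Second inequality.* Draw independent variables $Y_{k,i}\sim\mathrm{Bernoulli}(h_k^*)$ in advance. Let the $i$-th customer at risk at $k$ leave if and only if $Y_{k,i}=1$. This generates the correct law.

Fix a power of two $\nu$ and an interval $J$. Compute $\hat h_k$ from the first $\nu$ variables at each position, and let $H=H(J)=1-\prod_{k\in J}(1-h_k^*)$. With all indices in $J$,
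$$\hat H-H=\sum_k(\hat h_k-h_k^*)\prod_{i<k}(1-\hat h_i)\prod_{i>k}(1-h_i^*).$$
Reveal the variables position by position. Then $\nu(\hat H-H)$ is a sum of martingale differences bounded by one. Their total conditional variance is at most $\nu\sum_kh_k^*\prod_{i>k}(1-h_i^*)=\nu H$.

By (7) and a union bound, with probability at least $1-1/(2T)$ we have $|\hat H-H|=O(\sqrt{HL/\nu}+L/\nu)$ for all $\nu\le T$ and all $J$. This gives $|\sqrt{\hat H}-\sqrt H|\le\sqrt{CL/\nu}$. Therefore
$$0\le H-H^-=O\Big(\sqrt{LH/\max\{\nu,1\}}\Big),$$
which also holds for $\nu=0$. In particular, $U_k\ge G_k^*$.

Write $I_k=I\cap[1,k-1]$. Replacing one factor of the product at a time gives
$$U_k-G_k^*\le\sum_IG^*_{\min I}\big(H(I_k)-H^-(I_k)\big).$$
We have $G^*_{\min I}H(I_k)=\sum_{i\in I_k}G_i^*h_i^*$ and $\max\{\nu_i,1\}\ge(N_i+1)/2$. The Cauchy–Schwarz inequality over the $O(L)$ intervals finishes the proof. ∎

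**Proof of Theorem 1.** Periods in which the inequalities of Lemma 2 fail contribute at most $1$ in expectation. Consider any other period.

Cutting the ranking loses at most $1/T$ under $(u,U)$. By Lemma 1, $\alpha\,\mathrm{OPT}(\lambda_t,G^*)$ is therefore at most $1/T$ plus the conditional mean of $R(\sigma_t;u,U)$. We pass from $(u,U)$ to $(\lambda_t,G^*)$ in two steps.

*Replacing $U$ by $G^*$.* Let $O_{t,i}$ indicate that customer $t$ is at risk at $i$. Since $u\ge\lambda_t$,
$$G_i^*\sum_{k>i}p_k(\sigma_t,u)\le\mathbb E[O_{t,i}\mid\text{past},\sigma_t].$$
Lemma 2 and Jensen's inequality give
$$R(\sigma_t;u,U)-R(\sigma_t;u,G^*)\le O(L)\Big(\mathbb E\Big[\sum_i\frac{O_{t,i}h_i^*}{N_i+1}\,\Big|\,\text{past},\sigma_t\Big]\Big)^{1/2}.$$
Each time $O_{t,i}=1$, the count $N_i$ rises by one. Hence
$$\mathbb E\sum_{t,i}\frac{O_{t,i}h_i^*}{N_i+1}\le\sum_ih_i^*\min\{1+\ln T,\ TG_i^*\}\le(1+\ln T)^2+1.$$
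For the last step, the failure rates at positions with $G_i^*\ge1/T$ sum to at most $1+\ln T$. The terms $G_i^*h_i^*$ at the other positions sum to at most $1/T$. So this replacement costs $O(L^2\sqrt T)$ in total.

*Replacing $u$ by $\lambda_t$.* We have $p_k(\sigma_t,u)\le u_{\sigma_t(k)}\prod_{i<k}(1-\lambda_{t,\sigma_t(i)})$. The cost is thus at most the expected sum of $u_j-\lambda_{t,j}$ over viewed products.

Put $\omega_j=\rho\|x_{t,j}\|_{V^{-1}}$. Then
$$\omega_j\le\tilde u_j\le\max\{1/(MT),\ \lambda_{t,j}+3\omega_j\},$$
so $u_j-\lambda_{t,j}\le3\min\{1,\omega_j\}+1/(MT)$. If $\omega_j\le1$, then $\tilde u_j\le4u_j$. Otherwise $u_j=1$ and $\tilde u_j\le4\omega_j$. In both cases
$$\min\{1,\omega_j\}\le\min\Big\{u_j,\ 2\sqrt{u_j\omega_j^2/\tilde u_j}\Big\}.$$

The displayed $u_j$ sum to at most $1+\ln T$. Let $Q_t$ be the sum of $\omega_j^2/\tilde u_j$ over viewed products. The sum of $\min\{1,\omega_j\}$ over these products is then $O(\sqrt{L\min\{Q_t,\rho^2\}})$.

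In period $t$, $\det V$ grows by a factor of at least $1+Q_t/\rho^2$. Hence $\sum_t\min\{Q_t,\rho^2\}=O(\rho^2dL)$. This replacement costs $O(\rho L\sqrt{dT})$ in total, which proves both bounds. ∎

## B. Proofs in Section 5

**Proof of Theorem 2.** Use the products of Example 1, with $\theta^*=1$ and features equal to the purchase probabilities. Let $8\le m\le M$ and $p\le1/(4m)$.

The base span has $h_k\in[\frac1{8m},\frac1{4m}]$ for $k<m$, and $h_m=1$. We perturb it by multiplying $G_k$ by $1+\omega_k\delta$ for $m/2<k\le m$. Here $\omega_k\in\{-1,0,1\}$ and $\delta=c\sqrt{m/T}$, for a small absolute constant $c\le1/64$.

In both constructions below, $\delta\le c/m$. Thus $G_m\ge1/2$, and also $(1-p)^m\ge3/4$. A ranking without the bargain in its first $m$ positions earns at most $F(m)-1/8$.

Changing $\omega_k$ alone changes the probability of a sale at $k$ by a factor $1+O(\delta)$, and leaves the other sale probabilities unchanged. It has no effect if the bargain comes before $k$. Otherwise the probability of no sale is at least $\frac34(1-G_{\lfloor m/2\rfloor})=\Omega(1)$. Bounding the Kullback–Leibler divergence by the chi-square divergence, one period contributes at most
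$$O(\delta^2)\big(\mathbf 1\{\text{bargain at }k\}+1/m\big).\tag{8}$$

*General spans.* Take $m=\min\{M,\lfloor T^{1/3}\rfloor\}$ and $h_k=p/(1-p)=1/(4m)$ for $k<m$. By (2), $F$ is constant on $[1,m]$ in the base instance. In that instance, some position $k\in(m/2,m]$ holds the bargain in at most $2T/m\le T/4$ periods in expectation.

Set $\omega_k=1$ and all other coordinates to zero. The tail remains nonincreasing. Every ranking without the bargain at $k$ now loses at least $\delta/8$.

By (8), the divergence from the base history to the perturbed history is $O(\delta^2T/m)=O(c^2)$. By Pinsker's inequality, the bargain is at $k$ in at most $T/2$ periods in expectation. The regret is at least $\delta T/16=\Omega(\sqrt{mT})$.

*IFR spans.* Take $m=\min\{M,\lfloor T^{1/5}\rfloor\}$ and $h_k=(m+k)/(8m^2)$ for $k<m$. Let $\mathcal K$ be the set of even integers in $(m/2,m]$. Choose independent uniform signs $\omega_k$ on $\mathcal K$, and set $\omega_k=0$ elsewhere. Each failure rate moves by at most $2\delta\le1/(32m^2)$, so IFR is preserved.

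Customers cycle through the types $k\in\mathcal K$. For type $k$, let $p/(1-p)$ equal the base value of $h_{k-1}$. By (2), $F$ increases up to $k-1$ and decreases after $k$, and $F(k)-F(k-1)$ has the sign of $\omega_k$. All these steps have size at least $\delta/8$. So the retailer loses at least $\delta/8$ unless he places the bargain at $k$ exactly when $\omega_k=1$.

By (8), the divergences caused by flipping one sign sum to $O(\delta^2T)$ over $k\in\mathcal K$. The average total variation distance is therefore at most $1/2$. Averaged over types and signs, the decision is wrong with probability at least $1/4$. The regret is $\Omega(\delta T)=\Omega(\sqrt{mT})$ for some $\omega$. ∎

**Proof of Lemma 3.** The quantity $\chi(f,g)$ lies between $\sum(\sqrt f-\sqrt g)^2$ and twice that sum. Hence $\chi(f,h)\le4\chi(f,g)+4\chi(g,h)$. A rule and its representative have $\chi\le1$. We eliminate a rule together with its representative. It then suffices to treat representatives, with the threshold in (ii) raised to $8$.

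For a pair $f,g$, put $a=(f-g)/(f+g)\in[-1,1]$. Eliminate $f$ as soon as, for some $g$,
$$\sum a(f-Y)>\tfrac14\chi(f,g)+C\beta .$$
If $f$ and $g$ both survive, adding their two inequalities gives $\chi(f,g)\le\frac12\chi(f,g)+2C\beta$. This proves (i).

For (ii), apply (7) with $c=1/28$ to every pair. With the stated probability, $\sum a(\mu-Y)\le c\sum a^2\mu+O(\beta)$ at all times. We also have
$$\sum a(f-\mu)\le c\sum a^2(f+\mu)+\frac{\chi(f,\mu)}{4c},\qquad \mu\le3f+\frac{3(f-\mu)^2}{f+\mu}.$$
If $\chi(f,\mu)\le8$, these inequalities give
$$\sum a(f-Y)\le7c\sum a^2f+O(\beta)\le\tfrac14\chi(f,g)+O(\beta).$$
So $f$ survives. ∎

**Proof of Lemma 4.** By (3), $\sum_{j<i}\ell(v_j,f_{ij})\le\beta'$, where $\beta'=4\beta+4\sum_j\ell(v_j,e_j)$. Since $\ell(v_i,g_{ii})\le1$, it suffices by (3) to bound $\sum_i\min\{1,\ell(v_i,f_{ii})\}$.

We may take $K$ to be the rank. Choose a basis of columns with maximal volume. By Cramer's rule, $f_{ij}=w_i^\top z_j$ for vectors in $\mathbb R^K$ with $\|z_j\|_\infty\le1$ and $\|w_i\|_\infty\le W$.

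Indices with $|f_{ii}|\le1/N$ contribute at most $1$. Split the others into $O(\ln^2(2NW))$ classes on which $|f_{ii}|\in(a,2a]$ and $v_i+|f_{ii}|\in(c,2c]$. Here $a\le c$ are integer powers of two.

Fix a class and process its indices in order. Put $i$ in the first bucket $A$ for which $\|z_i\|^2_{V_A^{-1}}\ge1/2$, where
$$V_A=\frac{a^2}{KW^2}I+\sum_{j\in A}z_jz_j^\top .$$
If $A$ refuses $i$, then $a^2<f_{ii}^2\le\frac12\big(a^2+\sum_{j\in A}f_{ij}^2\big)$. It follows that
$$\sum_{j\in A}\ell(v_j,f_{ij})\ge\sum_{j\in A}\frac{\min\{f_{ij}^2,a^2\}}{3c}\ge\frac{a^2}{3c}.$$
So at most $1+3\beta'c/a^2$ buckets are used.

Each insertion multiplies $\det V_A$ by at least $3/2$, so a bucket holds $O(K\ln(2NW))$ indices. Each index contributes at most $\min\{1,4a^2/c\}$. The class therefore contributes $O(K\beta'\ln(2NW))$. ∎

**Proof of Lemma 5.** Take the functions that vanish for $l>s$ and are polynomials in $k$ of degree less than $s$ for each $l\le s$. For $l>s$ we have $g\le\varepsilon^s\le2^{-s}$. It remains to treat $l\le s$ and a block with at least two positions. In that case $\varepsilon>0$ and $\kappa>256s^2$.

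Extend $G$ by zero, and let $\Gamma(y,v)=\mathbb E\,G_{1+\mathrm{Bin}(y,v)}$. Write $\nabla$ for the forward difference. Then
$$\nabla_y^s\Gamma(y,v)=v^s\,\mathbb E(\nabla^sG)_{1+\mathrm{Bin}(y,v)}=\frac{y!}{(y+s)!}\,v^s\,\partial_v^s\Gamma(y+s,v).$$

Let $w$ be the density of $v$, and put $Q(v)=w(v)(1-v)^{l-1}v^{s+1}$. On $[1-\varepsilon,1]$ this is a polynomial of degree at most $4s$, bounded by $(2s+1)/\varepsilon$. It vanishes to order at least $s$ at both endpoints.

Markov's inequality for polynomials states that $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty/\varepsilon$ on an interval of length $\varepsilon$. Put $y=k-l$, so that $y+1\ge\kappa/2$. Integrating by parts $s$ times and using $0\le\Gamma\le1$ gives
$$|\nabla_k^sg(l,k)|\le(y+1)^{-s}\int|Q^{(s)}|\le(2s+1)\Big(\frac{64s^2}{\varepsilon\kappa}\Big)^s.$$

Use Newton's interpolation formula at the left end of the block. At distance $j\le\varepsilon\kappa/(256s^2)$, its remainder is at most
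$$\binom js\max|\nabla_k^sg|\le(2s+1)4^{-s}\le2^{-s}.\qquad∎$$

**Proof of Theorem 3.** We must show that the regret is $\tilde O(d^4\sqrt{BT})$. Since $T=\zeta^{-4}\sqrt{BT}$, we may assume
$$\zeta^{-2}\ge Cd^2L^4.\tag{9}$$

*Step 1: there are few probes.* Fix a type $(\kappa,m,\phi)$, and let $N$ be its number of probes. Its rules depend on a model only through $A_m(G)\theta$, so they have complexity $O(dL)$.

Take the two models that disagree at the $i$-th probe. Let $f_{ij}$ be the difference of their values (5) at the $j$-th probe. This matrix has rank at most $d$ and entries bounded by $2MD$.

At every probe $j\le i$, both models were surviving and $\kappa$-relevant, so their predictions lie in $[0,\phi]$. Lemma 3(i) then gives $\sum_{j<i}\ell(\phi,f_{ij})=O(dL)$. On the other hand, $\ell(\phi,f_{ii})\ge\zeta^2\phi/8$. By Lemma 4, on every sample path,
$$N=O\big(d^2L^4/(\zeta^2\phi)\big).\tag{10}$$
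There are $O(L^3)$ types. By (6), the total number of probes is $\tilde O(d^2B\zeta^{-4})=\tilde O(d^2\sqrt{BT})$.

*Step 2: the true model survives.* Fix a block $J$ and a planned ranking. Let $z\in\{0,1\}^{|\sigma|}$ mark the satisfactory products. By (4), the expected revenue from $J$ given $z$ is
$$\sum_{k\in J,\ k\le|\sigma|}r_{\sigma(k)}\,z_k\,g(z_1+\dots+z_k,\,k).$$
Replace $g$ by $\tilde g$ from Lemma 5, and call the result $\varphi(z)$. The change is at most $M2^{-s}\le1/(4T)$. So $|\varphi|\le2$, and the model's prediction is within $1/(4T)$ of
$$\Phi(\lambda)=\sum_z\varphi(z)\prod_k\lambda_k^{z_k}(1-\lambda_k)^{1-z_k}.\tag{11}$$
Here $\lambda_k$ is the model's probability for the product planned at $k$. Expression (11) is $O(M)$-Lipschitz in $\theta$ and in $\tilde g$. Hence the rules of a block have complexity $O((d+s^2)L)=\tilde O(d)$.

With probability $1-O(1/T)$, Lemma 3(ii) holds for all tournaments. We work on this event. The true model predicts each block exactly, so no block tournament eliminates it.

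Suppose that it has survived so far and is $\kappa$-relevant. Consider a probe of type $(\kappa,m,\phi)$ on a prefix of length $k$. A given product lands in a given displayed position with probability $1/k$. If $m=1$, nothing precedes it. Otherwise, some preceding product is satisfactory with conditional probability at most
$$\frac{m-1}{k-1}\Lambda^+\le\frac mk\Lambda^+\le\zeta^2.$$
So the mean observation lies between $(1-\zeta^2)F_E(\theta^*,G^*)$ and $F_E(\theta^*,G^*)$.

The true model's rule therefore has $\chi(f,\mu)\le N\zeta^4\phi\le1$, by (9) and (10). By induction it is never eliminated.

*Step 3: surviving models agree up to scale.* Fix a block $J\subset[\kappa,2\kappa)$. Consider the periods without a probe in which the planned ranking reaches $J$. In each of them, take the prefix that ends at the last planned position in $J$, and let $m$ be its probe length. The chosen model is $\kappa$-relevant, and $A_m(G^t)\in[1/B,1]$.

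Group these periods by $m$ and by the dyadic range of $A_m(G^t)$. There are $O(L^2)$ groups. Number the periods of one group in order.

For periods $i$ and $j$ of the group, let $\lambda^{ij}$ be the vector of values $x^\top\theta^i$ on the prefix of period $j$. Put
$$\tau_{ij}=\frac{A_m(G^j)}{A_m(G^i)}\in[\tfrac12,2],\qquad y^{ij}=\tau_{ij}\lambda^{jj},\qquad\Delta^{ij}=\lambda^{ij}-y^{ij}.$$
By the algorithm, $\|\lambda^{jj}\|_1\le1+\ln T$. We claim that
$$\|\Delta^{ij}\|_1\le8\zeta(1+\ln T)\le1\qquad\text{for }j\le i.\tag{12}$$

Both models were surviving and $\kappa$-relevant in period $j$. If $m=0$, then $\tau_{ij}=1$ and both vectors have norm at most $\zeta^2$, so (12) holds.

Otherwise, let $k$ be the length of the prefix, which was undisputed. Taking $E$ to be the whole prefix gives $F^+\le2A_m(G^j)\frac mk\|\lambda^{jj}\|_1$. Taking $E$ to be the sets where the difference below is positive and where it is negative gives
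$$\frac mk\big\|A_m(G^i)\lambda^{ij}-A_m(G^j)\lambda^{jj}\big\|_1\le2\zeta F^+.$$
Together these yield $\|\Delta^{ij}\|_1\le4\zeta\tau_{ij}\|\lambda^{jj}\|_1$. With (9), this proves (12).

*Step 4: the predictions have low rank.* Let $\Phi$ be (11) for model $i$ and period $j$. It is multilinear and involves only the prefix. For every set $S$ of coordinates and every real vector $y$,
$$|\partial_S\Phi(y)|\le2^{|S|+1}\prod_k(|y_k|+|1-y_k|).\tag{13}$$
Write $\Phi(y+\Delta)=\sum_{a,b}\Phi_{a,b}$, where $\Phi_{a,b}$ is homogeneous of degree $a$ in $y$ and of degree $b$ in $\Delta$. Applying (13) at the origin gives
$$|\Phi_{a,b}|\le2\,\frac{(2\|y\|_1)^a}{a!}\,\frac{(2\|\Delta\|_1)^b}{b!}.\tag{14}$$

Take $y=y^{ij}$ and $\Delta=\Delta^{ij}$ with $j\le i$. Then $y+\Delta$ lies in the unit cube, so the product in (13) is at most $e^{2\|\Delta\|_1}$. Applying (13) at $y$ gives
$$\Big|\sum_a\Phi_{a,b}\Big|\le2e^{2\|\Delta\|_1}\frac{(2\|\Delta\|_1)^b}{b!}.$$

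By (12), dropping all terms with $b\ge8$ costs $O((\zeta L)^8)$. By (14) and $\|y\|_1\le2(1+\ln T)$, dropping the remaining terms with $a>s$ costs $O(1/T)$. Therefore
$$P_{ij}=\sum_{a\le s,\ b\le7}\Phi_{a,b}$$
is within $\bar e=\tilde O(B/T)$ of the prediction of model $i$ for period $j$, whenever $j\le i$.

Define $P_{ij}$ by the same formula for $j>i$. For fixed $j$, it is linear in the function $\tilde g$ of model $i$. It is also a polynomial of degree at most $7$ in $\theta^i$ and at most $s+7$ in $1/A_m(G^i)$. Hence
$$\operatorname{rank}(P_{ij})\le s^2(s+8)\binom{d+7}7=\tilde O(d^7).$$
By (14), all entries have absolute value at most $e^{O(L)}$.

*Step 5: summing the errors.* Let $\mu_j$ be the true mean revenue from $J$ in period $j$, and let $v_j=\mu_j+1/B$. Let $g_{ij}$ be the prediction of model $i$ for period $j$, minus $\mu_j$.

Model $i$ and the true model both survive in period $i$. By Lemma 3(i) and (3), $\sum_{j<i}\ell(v_j,g_{ij})=\tilde O(d)$. Moreover,
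$$\sum_j\ell(v_j,\bar e)\le TB\bar e^2=\tilde O(B^3/T)=\tilde O(1).$$
Lemma 4, applied to the matrix $(P_{ij}-\mu_j)$, gives $\sum_i\ell(v_i,g_{ii})=\tilde O(d^8)$.

Over all groups and blocks, these sums total $\tilde O(d^8B)$. The terms $v_i+|g_{ii}|$ total $\tilde O(T)$. By the Cauchy–Schwarz inequality, the errors $|g_{ii}|$ total $\tilde O(d^4\sqrt{BT})$.

It remains to check optimism. Take an optimal ranking for the true model. Cutting it where the sum of its probabilities reaches $\ln T$ loses at most $1/T$. Next remove the positions $k$ with $A_k(G^*)<1/B$. There are none if $B=M$. Otherwise they have $G_k^*<1/B$, so together they earn at most $2\varepsilon$.

The result is feasible in step 2 of the algorithm. By Lemma 1(ii), thinning it loses at most $\varepsilon$. So the predicted revenue in every period is at least $\mathrm{OPT}(\lambda_t,G^*)-3\varepsilon-2/T$. Since $\varepsilon T\le\sqrt{BT}$, adding the probes and the prediction errors proves the theorem. ∎

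**Proof of Theorem 4(i).** We may assume $n\lceil\sqrt T\rceil<T$. First show each product alone to $\lceil\sqrt T\rceil$ customers, and run a tournament on its outcomes $(Z,1-Z)$. Afterwards, always show a ranking that maximizes revenue over all surviving models, within $1/T$. During this phase, run one tournament on the indicator vector of the purchase position. It has complexity $O(nL)$.

With probability $1-O(1/T)$ the true model $(\lambda^*,G^*)$ survives. On this event, for some $\eta=O(L/\sqrt T)$, every model that survives the first phase satisfies
$$\big(\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\big)^2+\big(\sqrt{1-\lambda_j}-\sqrt{1-\lambda_j^*}\big)^2\le\eta .\tag{15}$$
This implies $|\lambda_j-\lambda_j^*|\le3\sqrt{\eta\lambda_j^*(1-\lambda_j^*)}+\eta$.

Index the products of a displayed ranking by position. Let $S_k^*=\prod_{i<k}(1-\lambda_i^*)$, and define $S_k$ likewise for a surviving model. Call position $k$ *good* if $\lambda_k^*\ge C\eta$ and $S_k^*\ge CM\eta$.

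*Other positions.* Those with $\lambda_k^*<C\eta$ have total predicted sales $O(M\eta)$. The squared Hellinger distance is subadditive over independent coordinates, so (15) gives $S_k\le2S_k^*+2M\eta$. The positions with $S_k^*<CM\eta$ form a suffix, and its predicted sales are therefore also $O(M\eta)$. Over the horizon these contribute $\tilde O(M\sqrt T)$.

*Good positions.* Put $o_i=\lambda_i^*/(1-\lambda_i^*)$. Then $\sum_{i<k}o_i\le1/S_k^*$, and
$$\sum_{i<k}\frac{|\lambda_i-\lambda_i^*|}{1-\lambda_i^*}\le3\sqrt{\frac{M\eta}{S_k^*}}+M\eta+\frac\eta{S_k^*}.$$
This sum and $|\lambda_k-\lambda_k^*|/\lambda_k^*$ are both small when $C$ is large. Hence $\delta=\ln(p_k/p_k^*)$ satisfies $|\delta|\le1/2$ for every model obeying (15).

Let $\Psi_k=G_k^*\ln(G_k/G_k^*)$ if $G_k^*>0$ and $G_k/G_k^*\in[\frac14,4]$. Otherwise let $\Psi_k=G_k-G_k^*$. Put
$$f=p_k^*\,(G_k^*\delta+\Psi_k).$$
Then $|f|$ is within absolute constant factors of the error $|G_kp_k-G_k^*p_k^*|$. In the first case this compares $|y|$ with $|e^y-1|$ on a bounded interval. In the second case both quantities have order $p_k^*\max\{G_k,G_k^*\}$.

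The number $f$ is linear in at most $2n+M$ quantities that depend only on the model: $\ln(\lambda_j/\lambda_j^*)$, $\ln\frac{1-\lambda_j}{1-\lambda_j^*}$ and $\Psi_k$.

List all good pairs of a period and a position in time order. Apply Lemma 4 to a constant multiple of $f$, with $v=G_k^*p_k^*$ and rank at most $3n$. Earlier periods contribute $O(nL)$ to $\beta$, and earlier positions of the same period contribute $O(1)$. So $\sum\ell(v,f)=\tilde O(n^2)$.

By the Cauchy–Schwarz inequality, the errors at good positions total $\tilde O(n\sqrt T)$. Optimism completes the proof. ∎

**Proof of Theorem 4(ii).** The bound $\Omega(\sqrt{nT})$ follows from $X_t\equiv1$. It remains to prove $\Omega(m\sqrt T)$ for $m=\min\{M,\lfloor n/2\rfloor\}$. We may assume that $m$ exceeds a large constant.

*The base instance.* Set
$$\bar\lambda_k=\frac{m+k}{4m^2},\qquad\gamma=\frac1{16m^2},\qquad w_k=\frac{m-k}{8m},\qquad a(\lambda)=\frac1{4m}-\frac m4(\lambda-\bar\lambda_m)^2 .$$
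For each $1\le k\le m$ there are two products, with probabilities $\lambda_{k,\pm}=\bar\lambda_k\pm\gamma$. A product with probability $\lambda$ has price $a(\lambda)/\lambda\in(0,1]$. Any remaining products have probability zero.

Let $Q_k(\lambda)=a(\lambda)+(1-\lambda)w_k$. Since $a'(\bar\lambda_k)=w_k$,
$$Q_k(\lambda)=Q_k(\bar\lambda_k)-\tfrac m4(\lambda-\bar\lambda_k)^2 .$$
The two products $(k,\pm)$ share the largest value, which we call $V_k$. Every other pair falls short by at least $2m\gamma^2$. The numbers
$$y_k=V_k-w_{k-1}=a(\bar\lambda_k)-\frac{m^2-k^2}{32m^3}-\frac1{8m}-\frac{m\gamma^2}4$$
increase with $k$ and lie in $[\frac1{16m},\frac1{8m}]$.

Set $h_k=y_{k+1}/(y_{k+1}+w_k)$ for $k<m$, and $h_m=1$. Then $(1-h_k)V_{k+1}=w_k$ for $k<m$. The failure rates start at $\Omega(1/m)$ and increase in steps of $\Omega(m^{-2})$. Also $h_k\le1/(m-k+1)$, so $G_k\ge(m-k+1)/m$.

Give the value $Q_k=w_k$ to an empty position or to a product with probability zero. Telescoping shows that every ranking satisfies
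$$V_1-R(\sigma)=\sum_{k\le m}G_k\prod_{i<k}(1-\lambda_{\sigma(i)})\,\big(V_k-Q_k(\lambda_{\sigma(k)})\big).$$
Call a ranking *canonical* if each position $k\le m$ holds a product $(k,s_k)$, for some signs $s_k$. Every canonical ranking earns $V_1$. Every other ranking loses $\Omega(m^{-4})$.

*The perturbation.* Let $\mathcal I=\{2,\dots,\lfloor m/2\rfloor\}$. Take signs $\omega_i$ for $i\in\mathcal I$, and $\omega_i=0$ otherwise. Let $z=c/\sqrt T$ for a small constant $c$, and let $u=z/\gamma$. Write the odds as
$$\frac{\lambda_{i,\pm}}{1-\lambda_{i,\pm}}=\bar o_i\pm b_i\gamma,\qquad b_i\in[1,2].$$
Keep the prices fixed, and define
$$\lambda^\omega_{k,\pm}=(1+\omega_ku)\lambda_{k,\pm},\qquad G_k^\omega=\frac{G_k}{(1+\omega_ku)\prod_{i<k}(1-\omega_iu\bar o_i)}.$$

Each $G_k$ and each sale probability changes by a factor $1+O(u)$. Since $T\ge Cm^{18}$, the new tail is valid and IFR, and non-canonical rankings still lose $\Omega(m^{-4})$. Under any ranking, the probability of no sale is at least $1/4$.

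For a canonical ranking, the probability of a sale at $k$ is its base value multiplied by
$$\prod_{i<k}\Big(1-\frac{\omega_is_ib_iz}{1-\omega_iu\bar o_i}\Big).\tag{16}$$
Its revenue is therefore
$$V_1-z\sum_{i\in\mathcal I}\omega_is_ib_iW_i(s)+O(m^2z^2),$$
where $W_i(s)=G_iw_i\prod_{j\le i}(1-\lambda_{j,s_j})$ is the base revenue from positions after $i$. For $i\in\mathcal I$ we have $W_i(s)\ge1/64$, and $W_i(s)$ varies with $s$ by at most $1/m$.

Comparing with the signs $s_i=-\omega_i$, the regret of a period is at least
$$z\Big(\tfrac1{32}\,\#\{i\in\mathcal I:s_i=\omega_i\}-2\Big).\tag{17}$$
This bound also holds for non-canonical rankings, to which we assign all signs $+$.

*The information available.* If some $\omega$ gives regret above $m\sqrt T$, we are done. Otherwise, under every $\omega$, the expected number of non-canonical periods is $O(m^5\sqrt T)$.

Flip one sign. By (16), a canonical period contributes divergence $O(z^2)$. Any other period contributes $O(u^2)$. The divergence between the two histories is thus
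$$O(z^2T+u^2m^5\sqrt T)=O(c^2)\big(1+m^9/\sqrt T\big)\le\tfrac12 .$$
Let $\omega$ be uniform. By Pinsker's inequality, in each period and for each $i\in\mathcal I$, we have $s_i=\omega_i$ with probability at least $1/4$. By (17), the average regret is at least $Tz(|\mathcal I|/128-2)=\Omega(m\sqrt T)$. ∎

## References

Agarwal, A., R. Niazadeh, P. Patil (2024). Misalignment, learning, and ranking: Harnessing users limited attention. arXiv:2402.14013.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Baraud, Y., L. Birgé, M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

Brubach, B., N. Grammel, W. Ma, A. Srinivasan (2019). Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963, revised version.

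Chaudhuri, S., A. Tewari (2017). Online learning to rank with top-k feedback. *Journal of Machine Learning Research* 18.

Chen, N., A. Li, S. Yang (2020). Revenue maximization and learning in product ranking. arXiv:2012.03800.

Chen, X., S. Dai, J. Lyu, Y. Zhou (2026). Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.

Craswell, N., O. Zoeter, M. Taylor, B. Ramsey (2008). An experimental comparison of click position-bias models. *WSDM*.

Dani, V., T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Ferreira, K., S. Parthasarathy, S. Sekar (2022). Learning to rank an assortment of products. *Management Science* 68.

Kaplan, E., P. Meier (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association* 53.

Kempe, D., M. Mahdian (2008). A cascade model for externalities in sponsored search. *WINE*.

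Kleinberg, R., T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Komiyama, J., J. Honda, A. Takeda (2017). Position-based multiple-play bandit problem with unknown position bias. *NeurIPS*.

Kveton, B., C. Szepesvári, Z. Wen, A. Ashkan (2015). Cascading bandits: Learning to rank in the cascade model. *ICML*.

Lattimore, T., K. Crammer, C. Szepesvári (2015). Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*.

Lattimore, T., B. Kveton, S. Li, C. Szepesvári (2018). TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.

Liu, X., J. Zuo, S. Wang, J. Lui, M. Hajiesmaili, A. Wierman, W. Chen (2023). Contextual combinatorial bandits with probabilistically triggered arms. *ICML*.

Russo, D., B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Vial, D., S. Sanghavi, S. Shakkottai, R. Srikant (2022). Minimax regret for cascading bandits. *NeurIPS*.

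Wang, K., O. Oertell, A. Agarwal, N. Kallus, W. Sun (2024). More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*.

Yasuda, T., A. Nakamura, D. H. Nguyen (2026). Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220.

Zhou, D., Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
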